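\documentclass[conference,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amsfonts,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}

\begin{document}

\title{Node-aware Bi-smoothing Revisited:\\ A Counterexample and a Short Proof of a Corrected Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized smoothing can certify that a graph classifier keeps its prediction under attack. For graph injection attacks (GIAs), Lai, Zhu, Pan and Zhou introduced node-aware bi-smoothing and derived a certifying condition from a linear program over likelihood ratios. We show that their main theorem is \emph{false as stated}, so that no proof at full strength exists. On a star with seven nodes, one injected node overturns a certified prediction of a one-layer network. We then prove a corrected certificate for the same smoothing, classifiers and attacks. The proof evaluates one generating function at two points and uses no external result. It yields the original theorem for every choice of parameters at which that theorem is true, and we determine these choices exactly. For all parameters it retains at least half of the claimed number of injected nodes, rounded down, and the factor one half is best possible.
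\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify a node using information from its neighbors. An adversary can exploit this through a graph injection attack (GIA), which creates new nodes and attaches them to the graph. A robustness certificate guarantees that no attack within a given budget changes the prediction.

Lai et al.~\cite{lai} proposed \emph{node-aware bi-smoothing} for this threat. The scheme deletes nodes and edges at random and returns the most likely prediction. Their main result, Theorem~1 of \cite{lai}, certifies a prediction whenever $\tilde p\,(1+\Delta)>1$. Here $\Delta$ is a lower bound on the voting margin, and $\tilde p$ is an explicit expression for the chance that the noise removes all injected edges. Their proof splits the samples into two regions, assigns a likelihood ratio to each, and solves a linear program for a worst-case classifier.

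\textbf{Does this theorem have a simpler proof?}
There is a tempting two-line argument. With probability $\tilde p$ the attack disappears and the margin is at least $\Delta$. Otherwise the margin is at least $-1$, which gives $\tilde p\Delta-(1-\tilde p)$ in total.

This argument assumes that the disappearance of the attack is independent of the clean sample. The likelihood ratio computed in \cite{lai} makes the same assumption. However, \emph{deleting an original node removes its injected edges and its clean edges together}. Independence fails, and so does the theorem. We therefore cannot prove it at full strength. We refute it and give a short proof of a corrected statement.

\textbf{Our solution.}
We count the edges from injected to original nodes that would survive if no original node were deleted. This count \emph{is} independent of the clean sample. Its generating function at $0$ gives a multiplicative bound on the votes lost to an attack. The same function at the node deletion probability gives an additive bound involving $\tilde p$. Our certificate takes the better of the two.

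\textbf{Practical Implications.}
The smoothing scheme, the trained model and the samples can all be kept. Only the final numerical test has to change.

Our contributions are the following:
\begin{itemize}
\item We give a counterexample to the main theorem of \cite{lai} that can be checked by hand (Proposition~\ref{prop:star}).
\item We prove a corrected certificate without likelihood ratios, linear programming or the Neyman--Pearson lemma (Theorem~\ref{thm:main}). It also covers poisoning (Theorem~\ref{thm:poison}).
\item We show that, apart from trivial cases, the original theorem holds exactly when node deletion is switched off (Theorem~\ref{thm:range}). We also show that the correction is sharp in two respects (Theorem~\ref{thm:sharp}).
\end{itemize}

\textbf{Organization.}
Sections~\ref{sec:back} and~\ref{sec:problem} fix the setting. Section~\ref{sec:cert} contains the results, including complete proofs of the counterexample and the certificate. Sections~\ref{sec:impl} and~\ref{sec:eval} describe the practical effect, and Sections~\ref{sec:related}--\ref{sec:conc} discuss earlier work and what remains open. The other proofs are in Appendix~\ref{app:proofs}.

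\section{Background}
\label{sec:back}
The definitions below are those of \cite{lai}. All references to that paper concern its arXiv version.

\subsection{Node Classification in Graphs}
Graphs are finite, simple and undirected, and their nodes carry features. A base classifier $f$ gives node $v$ of a graph $G$ a label $f_v(G)\in\{1,\dots,C\}$, where $C\ge2$.

\subsection{Node-aware Bi-smoothing}
Toss an independent coin for every node and every edge of $G$. A node is \emph{deleted} with probability $p_n$ and an edge with probability $p_e$. Otherwise it is \emph{kept}. An edge \emph{survives} if it and both of its endpoints are kept. The random graph $\phi(G)$ consists of all nodes of $G$ and the surviving edges. The smoothed classifier is
\begin{align*}
g_v(G)&:=\argmax_{y}\,p_{v,y}(G),\\
p_{v,y}(G)&:=\Prob\big(f_v(\phi(G))=y\big).
\end{align*}

\section{Problem Statement}
\label{sec:problem}

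\subsection{Threat Model}
Let $\rho,\tau\ge1$ be integers. The set $B_{\rho,\tau}(G)$ consists of the graphs obtained from $G$ by adding at most $\rho$ \emph{injected} nodes, each with arbitrary features and degree at most $\tau$. Every added edge has an injected endpoint. In particular, $G\in B_{\rho,\tau}(G)$. We call an edge between an injected node and an original node a \emph{link}.

As in \cite[Section~4.2]{lai}, the only assumption on $f$ is:
\begin{itemize}
\item[(A)] In a graph without links, removing the injected nodes does not change the label of an original node.
\end{itemize}

\subsection{Goal of Provable Defense}
Fix a node $v$ of $G$, a class $y_A$, and $\pA,\pB\in[0,1]$ such that
\begin{equation}
\label{eq:bounds}
p_{v,y_A}(G)\ge\pA,\qquad \max_{y\ne y_A}p_{v,y}(G)\le\pB .
\end{equation}
Put $\Delta:=\pA-\pB$. We call $v$ \emph{robust} if $y_A$ is the unique maximizer of $p_{v,y}(G')$ for every $G'\in B_{\rho,\tau}(G)$. In that case $g_v(G')=g_v(G)$ throughout $B_{\rho,\tau}(G)$. We seek conditions on $\pA$ and $\pB$ that imply robustness.

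\section{Certified Robustness against GIA}
\label{sec:cert}
For $z\in[0,1]$, define
\[
q(z):=p_n+(1-p_n)\big(p_e+(1-p_e)z\big)^{\tau},
\]
and set
\[
\hat p:=q(0)^{\rho},\qquad \tilde p:=q(p_n)^{\rho}.
\]
Both constants have the same values as in \cite{lai}. We use the convention $0^0=1$. In the examples we abbreviate $a:=1-p_n$ and $r:=p_e+p_n-p_ep_n$, so that $q(p_n)=p_n+ar^{\tau}$.

\subsection{Preliminary: The Original Condition}

\begin{claim}[{\cite[Theorem~1]{lai}}]
Assume \textup{(A)} and \eqref{eq:bounds}. If
\[
\mu_{\rho,\tau}:=\tilde p\,(1+\Delta)-1>0,
\]
then $g_v(G')=g_v(G)$ for all $G'\in B_{\rho,\tau}(G)$.
\end{claim}

\begin{proposition}
\label{prop:star}
The Claim is false, already for $\rho=\tau=1$ and a one-layer GNN with two classes.
\end{proposition}

\begin{proof}
Let $G$ be a star with center $v$ and $d$ leaves, with feature $1$ on every node. Let $f$ return class $1$ at a node if the features of its neighbors have positive sum, and class $2$ otherwise. This classifier satisfies (A). Form $G'\in B_{\rho,1}(G)$ by attaching $\rho$ new leaves with feature $-d$ to $v$.

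The vote at $v$ is $1$ exactly when some original edge survives and no link does. This requires $v$ to be kept. Given that $v$ is kept, its edges fail to survive independently, each with probability $r$. Hence
\begin{equation}
\label{eq:star}
p_{v,1}(G)=a(1-r^d),\quad p_{v,1}(G')=a(1-r^d)\,r^{\rho}.
\end{equation}
Take $p_n=0.2$, $p_e=0.5$, $d=6$ and $\rho=1$. Then $a=0.8$, $r=0.6$ and $\tilde p=0.68$. Since $p_{v,1}(G)=0.762\ldots$, the bounds $\pA=0.75$ and $\pB=0.25$ are valid, and
\[
\mu_{1,1}=0.68\cdot1.5-1=0.02>0 .
\]
But $p_{v,1}(G')<0.8\cdot0.6<\frac12$. Thus $g_v(G)=1$ and $g_v(G')=2$.
\end{proof}

The example locates the error. The proof in \cite[Appendix~A]{lai} pads $G$ with isolated injected nodes and asserts that
\[
\Prob(\phi(G')=Z)=\tilde p\;\Prob(\phi(G)=Z)
\]
for every $Z$ without injected edges. If such a $Z$ contains an edge of our star, then $v$ was kept, and the factor is $0.6$ instead of $0.68$. The assertion is adapted from \cite{boj}, where the edges are perturbed independently. Under node deletion, edges with a common endpoint are dependent.

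\subsection{Corrected Condition for Certified Robustness}

\begin{thm}
\label{thm:main}
Assume \textup{(A)} and \eqref{eq:bounds}, and let
\[
\psi(x):=\max\{\hat p\,x,\ x+\tilde p-1\}.
\]
Then $v$ is robust if
\begin{equation}
\label{eq:cert}
\psi(\pA)+\psi(1-\pB)>1 .
\end{equation}
\end{thm}

\begin{proof}
Fix $G'\in B_{\rho,\tau}(G)$, and generate $\phi(G)$ and $\phi(G')$ using the same coins on $G$. Let $E$ be the event that no link survives. On $E$, the two samples give the same vote at $v$, by (A).

Let $K$ count the kept links whose injected endpoint is kept. It depends only on the coins outside $G$. The injected nodes contribute independently to $K$, and one with $k\le\tau$ links has generating function $p_n+(1-p_n)(p_e+(1-p_e)z)^k\ge q(z)$. Therefore
\[
\Exp[z^K]\ge q(z)^{\rho}\qquad(0\le z\le1).
\]
Taking $z=0$ gives $\Prob(K=0)\ge\hat p$. Given the coins outside $G$, the event $E$ says that at most $K$ specified original nodes are all deleted. Hence $K=0$ implies $E$, and $\Prob(E)\ge\Exp[p_n^K]\ge\tilde p$.

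So every event $S$ determined by the coins of $G$ satisfies
\begin{align*}
\Prob(S\cap E)&\ge\Prob(S)\,\Prob(K=0)\ge\hat p\,\Prob(S),\\
\Prob(S\cap E)&\ge\Prob(S)+\Prob(E)-1\ge\Prob(S)+\tilde p-1 .
\end{align*}
For $y\ne y_A$, apply this to $S=\{f_v(\phi(G))=y_A\}$ and to $S=\{f_v(\phi(G))\ne y\}$. We obtain
\[
p_{v,y_A}(G')\ge\psi(\pA),\qquad 1-p_{v,y}(G')\ge\psi(1-\pB).
\]
Adding these and using \eqref{eq:cert} gives $p_{v,y_A}(G')>p_{v,y}(G')$.
\end{proof}

\begin{corollary}
\label{cor:simple}
Assume \textup{(A)} and \eqref{eq:bounds}. Each of the following conditions makes $v$ robust against $B_{\rho,\tau}(G)$:
\begin{itemize}
\item[(a)] $\hat p\,(1+\Delta)>1$;
\item[(b)] $\Delta>2(1-\tilde p)$;
\item[(c)] $\mu_{2\rho,\tau}>0$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), use $\psi(x)\ge\hat p x$ in \eqref{eq:cert}. For (b), use $\psi(x)\ge x+\tilde p-1$. Condition (c) says that $\tilde p^{\,2}(1+\Delta)>1$. The convex function $t^{-2}$ lies above its tangent at $t=1$, so $\Delta>\tilde p^{\,-2}-1\ge2(1-\tilde p)$, which is (b).
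\end{proof}

Part (a) also supplies a sampler for which the original formula is valid. Replacing $p_e$ by $r=p_e+p_n-p_ep_n$ turns $\hat p$ into $\tilde p$. Hence $\mu_{\rho,\tau}>0$, computed from $(p_e,p_n)$, certifies the classifier smoothed with $(r,p_n)$, provided that \eqref{eq:bounds} refers to this stronger noise.

\subsection{Sharpness of the Correction}
The failure in Proposition~\ref{prop:star} does not depend on our choice of numbers. It occurs whenever node deletion is used and the condition is nontrivial.

\begin{thm}
\label{thm:range}
Fix $p_e,p_n,\rho,\tau$. The Claim holds for all graphs and classifiers if and only if $p_n=0$, or $\tilde p\le\frac12$, or $\tilde p=1$. In these cases it follows from Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
(Sketch) The three cases are immediate from Corollary~\ref{cor:simple}. Otherwise, we place the votes for $y_A$ first on samples in which an attacked node is visibly kept. On these samples the attack disappears with probability below $\tilde p$. The full proof is in Appendix~\ref{app:proofs}.
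\end{proof}

The next result shows that \eqref{eq:cert} is optimal for two classes and one injected edge, apart from the case of equality. It also shows that the factor $2$ in Corollary~\ref{cor:simple}(c) cannot be lowered.

\begin{thm}
\label{thm:sharp}
\textup{(i)} Let $\rho=\tau=1$, $0<p_n<1$ and $p_e<1$. If $\frac12<x<1$ and $2\psi(x)<1$, there is a two-class instance satisfying \textup{(A)} and \eqref{eq:bounds} with $\pA=1-\pB=x$ whose prediction changes within $B_{1,1}(G)$.

\textup{(ii)} For each $c\in[1,2)$, there are $p_e,p_n,\rho$ and an instance satisfying \textup{(A)} and \eqref{eq:bounds} with $\mu_{\lceil c\rho\rceil,1}>0$ whose prediction changes within $B_{\rho,1}(G)$.
\end{thm}

\begin{proof}
(Sketch) Part (i) uses the construction for Theorem~\ref{thm:range}. Part (ii) uses \eqref{eq:star} with $p_n$ slightly below $\frac12$. The full proof is in Appendix~\ref{app:proofs}.
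\end{proof}

\subsection{Certificate against Poisoning Attacks}
For poisoning, Lai et al.\ treat training followed by prediction as one base classifier, and training skips isolated nodes. We do the same, with the training seed fixed. Two adjacent injected nodes might influence training even when no link survives, so we use a weaker assumption:
\begin{itemize}
\item[(A$'$)] If all injected nodes have degree zero, removing them does not change the label of an original node.
\end{itemize}

\begin{thm}
\label{thm:poison}
Theorem~\ref{thm:main} and Corollary~\ref{cor:simple} hold with \textup{(A$'$)} in place of \textup{(A)}.
\end{thm}

\begin{proof}
(Sketch) Revealing one injected node at a time gives the same bounds $\hat p$ and $\tilde p$ for the removal of all added edges. The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

The star also refutes \cite[Theorem~2]{lai}, which concerns the variant whose base classifier abstains at isolated nodes. For $\pB=0$, the condition of that theorem reads
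\[
\tilde p\,\pA>(1-\tilde p)(1-\underline{p_0'}),
\]
where $\underline{p_0'}=p_n+ar^{2d}\ge p_n$. Take $p_n=0.25$, $p_e=0.2$, $d=6$ and $\rho=\tau=1$, so that $r=0.4$ and $\tilde p=0.55$. The bounds $\pA=0.74$ and $\pB=0$ are valid, and the condition holds because $0.55\cdot0.74>0.45\cdot0.75$. The attack adds fewer than $d$ edges at $v$, as that theorem permits. After the attack, class $2$ has probability $0.45$, while class $1$ has probability below $0.3$.

\section{Implementation in Practice}
\label{sec:impl}
An implementation of the Claim becomes sound when its test $\mu_{\rho,\tau}>0$ is replaced by \eqref{eq:cert}. If the bounds \eqref{eq:bounds} are estimated by sampling and hold jointly with probability at least $1-\alpha$, a false certificate is issued with probability at most $\alpha$.

Existing results can be converted even without the vote counts. Since $\mu_{\rho,\tau}$ is nonincreasing in $\rho$, a node that passed the original test for $R$ injected nodes is robust against $\lfloor R/2\rfloor$ of them, by Corollary~\ref{cor:simple}(c).

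\section{Evaluation}
\label{sec:eval}
Table~\ref{tab:radius} evaluates the two formulas at a parameter setting used in \cite{lai}. The loss is small for confident predictions.

\begin{table}[h]
\centering
\caption{Largest $\rho$ passing each test, for $p_e=0.8$, $p_n=0.9$, $\tau=5$ and $\pB=1-\pA$.}
\label{tab:radius}
\begin{tabular}{lrrrrr}
\hline
$\pA$ & 0.6 & 0.7 & 0.8 & 0.9 & 0.99\\
\hline
original test (unsound) & 18 & 34 & 48 & 60 & 70\\
Theorem~\ref{thm:main} & 10 & 23 & 36 & 52 & 69\\
\hline
\end{tabular}
\end{table}

In this table the additive branch of $\psi$ is the better one, but neither branch dominates in general. For $p_e=0.1$, $p_n=0.7$, $\tau=5$, $\rho=1$ and $\pB=1-\pA$, the threshold on $\pA$ is about $0.714$ in Corollary~\ref{cor:simple}(a) and about $0.738$ in Corollary~\ref{cor:simple}(b).

\section{Related Work}
\label{sec:related}
Two styles of proof for smoothing certificates are relevant here. The first compares likelihoods. Cohen et al.~\cite{cohen} applied the Neyman--Pearson lemma to Gaussian noise, and Bojchevski et al.~\cite{boj} used regions of constant likelihood ratio for sparse graphs. Lai et al.~\cite{lai} follow this route. The smoothing scheme and both constants are theirs. They use $\hat p$ in their Theorem~3 on recommender systems, where item nodes are never deleted and our objection does not arise.

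The second style bounds the probability that a perturbation survives the noise. Levine and Feizi~\cite{levine} used it for image ablation, and Scholten et al.~\cite{scholten} for message passing. The closest work is the collective certificate of Lai, Pan, Chen, Yuan and Zhou~\cite{collective}. It applies this idea to bi-smoothing for message-passing GNNs, through a product over paths and an optimization over attacks. The coupling and the additive inequality in our proof come from this line of work. The multiplicative inequality is also familiar from deletion smoothing; see Huang et al.~\cite{rsdel}, who avoid the Neyman--Pearson lemma as well. The bound $\Prob(E)\ge\tilde p$ could alternatively be deduced from Harris's correlation inequality~\cite{harris}.

We add the refutation, the exact range of validity, the sharpness results, and the derivation of both bounds from the single count $K$. We know of no earlier report of the error. Later deterministic defenses~\cite{agnncert,pgnncert} use the certificates of \cite{lai} as baselines.

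\section{Limitations and Future Work}
Theorem~\ref{thm:main} is weaker than the Claim outside the cases of Theorem~\ref{thm:range}, where the Claim is false. We prove optimality of \eqref{eq:cert} only for two classes and $\rho=\tau=1$, and we do not determine the optimal certificate for larger budgets. Our counterexamples concern the general guarantee. They do not show that a particular model trained in \cite{lai} can be attacked within its reported radius, and we have not repeated those experiments.

\section{Conclusion}
\label{sec:conc}
Node deletion makes the survival of injected edges depend on the clean sample, and this invalidates the original certificate for node-aware bi-smoothing. Separating the coins of the attack from those of the clean graph gives a sound certificate with a short, self-contained proof. It recovers the original theorem at all parameters where that theorem holds, and it retains at least half of the claimed radius, rounded down, at all others.

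\appendices
\section{Theoretical Proofs}
\label{app:proofs}
Nothing in this appendix is needed for Proposition~\ref{prop:star}, Theorem~\ref{thm:main} or Corollary~\ref{cor:simple}.

We begin with the construction shared by Theorems~\ref{thm:range} and~\ref{thm:sharp}(i). Suppose that $0<p_n<1$ and $p_e<1$, so that $p_e<r<1$. Put
\begin{align*}
\lambda&:=q(p_n)^{\rho-1}\,(p_n+a\,p_e\,r^{\tau-1}),\\
\lambda'&:=q(p_n)^{\rho-1}\,(p_n+a\,r^{\tau-1}),\\
h(x)&:=\max\{\lambda x,\ \tilde p-\lambda'(1-x)\}.
\end{align*}
Then $\lambda<\tilde p<\lambda'$, and hence
\begin{equation}
\label{eq:h}
h(x)<\tilde p\,x\qquad(0<x<1).
\end{equation}

\begin{lemma}
\label{lem:construct}
Let $0<p_n<1$, $p_e<1$, $0<x<1$ and $\varepsilon>0$. There are a graph $G$, a node $v$, a two-class classifier satisfying \textup{(A)}, and $G'\in B_{\rho,\tau}(G)$ with
\[
p_{v,1}(G)>x,\qquad p_{v,1}(G')<h(x)+\varepsilon .
\]
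\end{lemma}

\begin{proof}
Let $G$ be the disjoint union of a star with center $w$ and $m$ leaves, a matching with $m$ edges, and $\rho\tau$ isolated nodes, one of which is $v$. Inject $\rho$ nodes with $\tau$ links each. The links end at distinct nodes, namely $w$ and the isolated nodes other than $v$.

Couple the samples and define $E$ as in the proof of Theorem~\ref{thm:main}. Then $\Prob(E)=\tilde p$. Given all coins of the star and the matching, $E$ has probability $\lambda$ if $w$ is kept and $\lambda'$ if $w$ is deleted.

List all subsets of the edge set of $G$, putting first those that contain a star edge. Let $\mathcal S$ be the shortest initial segment of the list for which the event
\[
S:=\{\text{the edge set of $\phi(G)$ belongs to }\mathcal S\}
\]
has probability greater than $x$. The matching edges survive independently with probability $s=a^2(1-p_e)\in(0,1)$. Each listed set therefore has probability at most $\max\{s,1-s\}^m$, and so $\Prob(S)\to x$ as $m\to\infty$.

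Define $f_v(Z)=1$ if the set of edges of $Z$ with at least one original endpoint belongs to $\mathcal S$, and $f_v(Z)=2$ otherwise. Let $f$ be constant at all other nodes. Then (A) holds, $p_{v,1}(G)=\Prob(S)$, and $p_{v,1}(G')=\Prob(S\cap E)$.

Let $T$ be the event that a star edge survives. By the order of the list, $S\subseteq T$ or $T\subseteq S$. In the first case $w$ is kept on $S$, so
\[
\Prob(S\cap E)=\lambda\,\Prob(S).
\]
In the second case $\Prob(S^c,\ w\text{ kept})\le ar^m$, so
\begin{align*}
\Prob(S\cap E)&=\tilde p-\Prob(S^c\cap E)\\
&\le\tilde p-\lambda'\big(1-\Prob(S)-ar^m\big).
\end{align*}
For large $m$, both bounds are below $h(x)+\varepsilon$.
\end{proof}

\setcounter{thm}{1}
\begin{thm}
(Restated) Fix $p_e,p_n,\rho,\tau$. The Claim holds for all graphs and classifiers if and only if $p_n=0$, or $\tilde p\le\frac12$, or $\tilde p=1$. In these cases it follows from Theorem~\ref{thm:main}.
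\end{thm}

\begin{proof}
If $p_n=0$, then $\hat p=\tilde p$ and Corollary~\ref{cor:simple}(a) applies. If $\tilde p=1$, then $\mu_{\rho,\tau}=\Delta$ and Corollary~\ref{cor:simple}(b) applies. If $\tilde p\le\frac12$, then $\mu_{\rho,\tau}\le0$ and the Claim is vacuous.

Now let $p_n>0$ and $\frac12<\tilde p<1$. The last inequality forces $p_n<1$ and $p_e<1$. Put $x=1/(2\tilde p)\in(\frac12,1)$. By \eqref{eq:h}, $h(x)<\frac12$. Lemma~\ref{lem:construct} gives an instance with $p_{v,1}(G)>x$ and $p_{v,1}(G')<\frac12$, so the prediction changes. Yet with $\pA=1-\pB=p_{v,1}(G)$ we have $\mu_{\rho,\tau}=2\tilde p\,p_{v,1}(G)-1>0$.
\end{proof}

\begin{thm}
(Restated) \textup{(i)} Let $\rho=\tau=1$, $0<p_n<1$ and $p_e<1$. If $\frac12<x<1$ and $2\psi(x)<1$, there is a two-class instance satisfying \textup{(A)} and \eqref{eq:bounds} with $\pA=1-\pB=x$ whose prediction changes within $B_{1,1}(G)$.

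\textup{(ii)} For each $c\in[1,2)$, there are $p_e,p_n,\rho$ and an instance satisfying \textup{(A)} and \eqref{eq:bounds} with $\mu_{\lceil c\rho\rceil,1}>0$ whose prediction changes within $B_{\rho,1}(G)$.
\end{thm}

\begin{proof}
(i) For $\rho=\tau=1$ we have $\lambda=\hat p$ and $\lambda'=1$, so $h=\psi$. Apply Lemma~\ref{lem:construct} with $\varepsilon=\frac12-\psi(x)$.

(ii) Choose $a\in(\frac12,\frac1c)$, and then $\theta$ with
\[
\ln(2a)<\theta<\frac{\ln(2a)}{ca}.
\]
For $\rho>\theta/a$, set $p_n=1-a$ and $p_e=1-\theta/(a\rho)$. With $\tau=1$, this gives $r=1-\theta/\rho$ and $q(p_n)=1-a\theta/\rho$. As $\rho\to\infty$,
\[
2a\,q(p_n)^{\lceil c\rho\rceil}\longrightarrow2a\,e^{-ca\theta}>1 .
\]
Fix $\rho$, and then $d$, so large that $2a(1-r^d)\,q(p_n)^{\lceil c\rho\rceil}>1$. Take the star of Proposition~\ref{prop:star}, with $\pA=1-\pB=a(1-r^d)$. Then $\mu_{\lceil c\rho\rceil,1}>0$, and in particular $p_{v,1}(G)>\frac12$. However, \eqref{eq:star} gives $p_{v,1}(G')\le ar^{\rho}\le ae^{-\theta}<\frac12$.
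\end{proof}

\begin{thm}
(Restated) Theorem~\ref{thm:main} and Corollary~\ref{cor:simple} hold with \textup{(A$'$)} in place of \textup{(A)}.
\end{thm}

\begin{proof}
Fix $z\in[0,p_n]$. Let $U$ be a set of at most $k$ nodes, each of degree at most $\tau$, in a graph $H$. Independently delete edges with probability $p_e$, nodes of $U$ with probability $p_n$, and all other nodes with probability $z$. We show by induction on $k$ that
\begin{equation}
\label{eq:isolate}
\Prob(\text{no edge meeting $U$ survives})\ge q(z)^k .
\end{equation}
This is clear if $U$ is empty. Otherwise, pick $u\in U$ and reveal the coins of $u$ and of its edges. If $u$ is deleted, let $N=\emptyset$. If $u$ is kept, let $N$ be the set of neighbors joined to it by a kept edge.

The event in \eqref{eq:isolate} occurs if all nodes of $N$ are deleted and no edge of $H-u-N$ that meets $U$ survives. These two requirements involve disjoint sets of unrevealed coins. By induction, their joint conditional probability is at least $z^{|N|}q(z)^{k-1}$. Since $\Exp[z^{|N|}]\ge q(z)$, this proves \eqref{eq:isolate}.

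Now take $H=G'$, let $U$ be the set of injected nodes, and let $E'$ be the event that no added edge survives in $\phi(G')$. On $E'$ the two coupled votes agree, by (A$'$). With $z=p_n$, \eqref{eq:isolate} gives $\Prob(E')\ge\tilde p$.

Let $D$ be the event that every added edge is deleted or has a deleted injected endpoint. It implies $E'$ and depends only on the coins outside $G$. With $z=0$, \eqref{eq:isolate} gives $\Prob(D)\ge\hat p$. The last paragraph of the proof of Theorem~\ref{thm:main} now applies with $E'$ and $D$ in place of $E$ and $\{K=0\}$. Corollary~\ref{cor:simple} follows as before.
\end{proof}

\end{document}
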